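# Saturated Screening in Latent Factor Models: How Many Features Must Be Kept?

Claude

*Autonomous unpublished manuscript*

## Summary

This paper studies marginal screening when a latent factor model has far more informative features than the screen is allowed to keep. Suppose that $m$ of $p$ informative features are retained by ranking the Hilbert–Schmidt independence criterion (HSIC) on $n$ subjects. The retained loadings collapse onto one direction, and the other factors survive only through the small spread that remains. We find the limit law of this spread, the exact limit of the best attainable prediction risk, and a necessary and sufficient condition on $m$ for consistent prediction. Ranking by the true HSIC values requires a budget that is a power of $p$. For large $p$, ranking by their noisy estimates requires only $m\gg\sqrt{n\log p}$ when HSIC is maximized at a smooth point of the set of loadings, and $m\gg n\log p$ when it is maximized at a vertex. In the smooth case, principal components and kernel ridge regression attain the threshold without sample splitting. The results hold throughout the range $\log p=o(n)$.

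**Keywords:** Gibbs measure; HSIC; latent factor model; marginal screening; phase transition; supervised principal components

## 1. Introduction

Suppose that an outcome is to be predicted from $n$ independent observations $(\mathbf x_i,y_i)$, and that $p$ of the $p_x$ components of $\mathbf x_i$ measure a few latent factors $z_i\in\mathbb R^d$:

$$y_i=f(z_i)+\sigma_y\varepsilon_i,\qquad x_{ij}=a_j^Tz_i+e_{ij}\quad(j=1,\dots,p).\tag{1}$$

This is the linear-loading case of the single index latent factor model (SILFM) of Yang, Zhu and Ibrahim (2018). Their procedure ranks the features by HSIC (Gretton et al., 2005), aggregates the top $m$ by principal components, and fits a kernel regression. It is designed for the non-sparse regime $p_x\gg p\gg n$, and its recommended budget is $m=Nn$ for a constant $N$ such as 5 or 10. Together these choices make the screen *saturated*: almost all informative features must be discarded. We ask whether the remainder still determines the factors.

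Existing guarantees do not cover this situation. Sure screening theorems state that every active feature is kept (Fan and Lv, 2008; Li, Zhong and Zhu, 2012; Yang et al., 2018; Xu et al., 2026), which is impossible when $m<p$. The theory of supervised principal components assumes that the marginally associated features are few relative to $n$ (Bair et al., 2006; Paul et al., 2008). Hall, Jin and Miller (2014) allow many influential features in classification, and Pelger and Xiong (2022) keep the largest loadings of each factor separately, without using an outcome.

It is well known that top-ranked features can be redundant (Peng, Long and Ding, 2005). The closest work is that of Giglio, Xiu and Zhang (2023), who iterate selection and projection because one round of selection can leave some factors weak. We know of no earlier result that determines how weak those factors are after a saturated HSIC screen. This paper makes four contributions.

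- We find the law of the retained loadings. For large $p$ it is asymptotically a Gibbs measure whose temperature is set by the sampling error of HSIC.
- We derive the limiting risk and a necessary and sufficient budget. Sampling error is essential: a screen that knew the true HSIC values can fail where the sample screen succeeds.
- In the smooth case, we show that a three-stage procedure attains the threshold while using the same data in every stage.
- We show that $m\gg n\{1+\log(p/m)\}$ preserves all factors for *every* marginal screening statistic, and that this order cannot be improved.

Section 2 gives the model and the procedure, and Section 3 works out two examples. Section 4 states the theorems and Section 5 discusses them. All proofs are in the Supplementary Material.

## 2. SILFM with a Saturated Screen

### 2.1 Model Setup

In (1), $d\ge2$ is fixed, the $\varepsilon_i$ and $e_{ij}$ are standard normal, the $z_i$ are copies of $z$, and the $a_j$ have a fixed law $\nu$. All these variables are independent. Each of the other $p_x-p$ features is independent of $y$; their joint law is otherwise arbitrary. Changing the sign of a feature has no effect on what follows, so we take $\nu$ to be symmetric.

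Let $K(x-x')$ and $L(y,y')$ be positive definite kernels, and let $\tilde L$ be the doubly centered version of the matrix $\{L(y_i,y_{i'})\}$. The sample HSIC of a feature column $\mathbf x\in\mathbb R^n$ is

$$T(\mathbf x)=n^{-2}\sum_{i,i'}K(x_i-x_{i'})\tilde L_{ii'}.$$

Let $\bar L$ be $L$ centered under the law of $y$. For a feature $x$ with loading $a$, define

$$\eta_a(s,t)=E\{K(s-x)\bar L(t,y)\},\qquad h(a)=E\,\eta_a(x,y),\qquad \sigma^2(a)=4E\operatorname{Var}\{\eta_a(x,y)\mid z,y\}.$$

Thus $h(a)$ is the population HSIC.

**Condition 1.** The vector $z$ has a density, $Ezz^T=I_d$, $E|z|^4<\infty$ and $Ef(z)^2<\infty$.

**Condition 2.** $L$ is bounded. $K$ is real analytic, with bounded derivatives of orders $0$ to $3$.

**Condition 3.** As $n\to\infty$, we have $m\to\infty$, $p/m\to\infty$ and $\log p_x=o(n)$.

**Condition 4.** The support of $\nu$ is compact, and on it $h$ has a positive maximum, attained only at $\pm a_*$. Near $a_*$, the measure $\nu$ is the image of a continuous positive density under a $C^2$ embedding $F(u,v)$ of a neighborhood of $0$ in $\mathbb R^{k_1}\times[0,\infty)^{k_2}$, with $F(0)=a_*$. At the origin, $H=-\partial_u^2(h\circ F)$ is positive definite and each $g_i=-\partial_{v_i}(h\circ F)$ is positive. One of two cases holds.

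- *Smooth case.* Here $k_1\ge1$, and $a_*$ together with the columns of $J=\partial_uF(0)$ spans $\mathbb R^d$. Put $\gamma=1$ and let $\xi\sim N(0,H^{-1})$.
- *Vertex case.* Here $k_1=0$ and $k_2=d$. Put $J=\partial_vF(0)$ and $\gamma=2$, and let $\xi$ have independent exponential components with rates $g_i$.

Condition 2 holds for Gaussian kernels. Condition 4 is the usual nondegeneracy of a constrained maximum. Its smooth case covers loadings on a sphere centered at the origin, and maxima in the interior or on the smooth boundary of a solid region.

We write $\kappa=k_1/2+k_2$, $\Omega=\operatorname{Cov}(J\xi)$ and $\sigma_*=\sigma(a_*)$. Necessarily $\sigma_*>0$. Otherwise $\eta_{a_*}(s,y)$ would not depend on $s$, and $E\eta_{a_*}(s,y)=0$ would force $h(a_*)=0$.

### 2.2 Estimation Procedure

- **Stage (I).** Retain the set $\widehat{\mathcal M}$ of the $m$ features with the largest values of $T$.
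- **Stage (II).** Let $UDV^T$ be the rank-$d$ truncated singular value decomposition of the retained $n\times m$ data matrix $X$. Put $B=\sqrt nD^{-1}V^T$ and $\hat z=B\mathbf x_{\widehat{\mathcal M}}$.
- **Stage (III).** Let $\hat f$ minimize $n^{-1}\sum_i\{y_i-g(\hat z_i)\}^2+\lambda\|g\|_{\mathcal H}^2$, where $\mathcal H$ is the reproducing kernel Hilbert space of a fixed Gaussian kernel on $\mathbb R^d$.

Yang et al. (2018) instead take one component from each cluster of a thresholded correlation matrix. We use $d$ components because, by Theorem 4.1 below, all correlations between retained features have the same limiting absolute value.

We measure the information lost in Stage (I) by

$$\mathcal E_n=E\operatorname{Var}\{f(z^\circ)\mid \mathbf x^\circ_{\widehat{\mathcal M}}\},$$

where $\circ$ marks a new subject, and the training data and loadings are held fixed. The smallest mean squared error of any predictor based on the retained features is $\sigma_y^2+\mathcal E_n$, even if the model is known. For a positive semidefinite matrix $M$ and an independent $\zeta\sim N(0,I_d)$, let

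$$\mathcal R(M)=E\operatorname{Var}\{f(z)\mid a_*^Tz,\ M^{1/2}z+\zeta\}.$$

In particular, $\mathcal R(0)$ is the excess risk of using the single index $a_*^Tz$.

## 3. Two Examples

Let $z\sim N(0,I_2)$ and $f(z)=z_1+z_2^2$, and use Gaussian kernels. For a small fixed $\epsilon>0$, let $\nu$ be uniform on either the disc $\{|a|\le\epsilon\}$ or the diamond $\{|a_1|+|a_2|\le\epsilon\}$. Section S7 verifies Condition 4, with $a_*=(\epsilon,0)^T$ in both cases, and shows that

$$\mathcal R(M)=2-2\{M_{22}/(1+M_{22})\}^2.\tag{2}$$

By Theorem 4.2, $\mathcal E_n\to0$ in probability exactly when $m$ is of larger order than the entry in the following table.

| Loadings | Ranking by sample HSIC | Ranking by true HSIC |
|---|---|---|
| Disc | $p^{2/5}$ if $p\le n^{5/4}$; otherwise $[n\{1+\log(p/n^{5/4})\}]^{1/2}$ | $p^{2/5}$ |
| Diamond | $p^{1/2}$ if $p\le n^2$; otherwise $n\{1+\log(p/n^2)\}$ | $p^{1/2}$ |

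Take $p=n^5$ and $m=Nn$. On the disc, the sample ranking gives $\mathcal E_n\to0$, while the true ranking gives $\mathcal E_n\to2$ and loses the second factor completely. On the diamond, both rankings give $\mathcal E_n\to2$.

More subjects can also make the screen worse. On the disc with $p=m^5$, the limit of $\mathcal E_n$ is $0$ when $n=m$ and $2$ when $n=m^3$.

## 4. Asymptotic Analysis

Conditions 1–4 are assumed in Theorems 4.1–4.3. Define

$$\ell=\log\frac{p}{mn^{\kappa/2}},\qquad \beta_n=\begin{cases}(p/m)^{1/\kappa},&\ell\le1,\\ \sqrt{2n\ell}/\sigma_*,&\ell>1.\end{cases}$$

Then $\beta_n\to\infty$ and $\beta_n=o(n)$. Orient the retained features so that $a_j^Ta_*\ge0$. Let $A$ be the $m\times d$ matrix of their loadings, $\bar a$ their mean, and $S=\sum_{j\in\widehat{\mathcal M}}(a_j-\bar a)(a_j-\bar a)^T$. We first describe what Stage (I) keeps.

**Theorem 4.1.** *We have $\max_{j\in\widehat{\mathcal M}}|a_j-a_*|\xrightarrow{P}0$. Every eigenvalue of $A^TA$ except the largest is of exact order $m/\beta_n^\gamma$ in probability. If $\ell\to\infty$, then the empirical law of the vectors $\beta_n^{\gamma/2}(a_j-\bar a)$ converges weakly, in probability, to the law of $J(\xi-E\xi)$, and*

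$$\beta_n^\gamma S/m\xrightarrow{P}\Omega.$$

Informally, when $\ell\to\infty$ the cutoff lies about $\sqrt{2\ell}$ standard errors above the largest true HSIC. A feature's chance of passing is then roughly proportional to $\exp\{\beta_nh(a)\}$. The analogous effect of truncating a noisy score is familiar in quantitative genetics (Kimura and Crow, 1978). The proof replaces $h$ by a tilted version and does not use a normal tail approximation, whose usual range is only $\log p=o(n^{1/3})$.

We next turn to prediction. With $p_0=n^{(\kappa+\gamma)/2}$, define the critical budget

$$m_*=\begin{cases}p^{\gamma/(\kappa+\gamma)},&p\le p_0,\\ [n\{1+\log(p/p_0)\}]^{\gamma/2},&p>p_0.\end{cases}$$

**Theorem 4.2.** *Suppose that $f(z)$ is not almost surely a function of $a_*^Tz$.*

*(i) $\mathcal E_n\xrightarrow{P}0$ if and only if $m/m_*\to\infty$.*

*(ii) If $\ell\to\infty$ and $m/\beta_n^\gamma\to\tau\in[0,\infty)$, then $\mathcal E_n\xrightarrow{P}\mathcal R(\tau\Omega)>0$.*

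*(iii) If Stage (I) ranks by population HSIC instead, then $\mathcal E_n\xrightarrow{P}0$ if and only if $m/p^{\gamma/(\kappa+\gamma)}\to\infty$. If this ratio tends to zero, then $\mathcal E_n\xrightarrow{P}\mathcal R(0)$.*

Up to $p_0$ the two rankings need the same budget. Beyond $p_0$, sampling error changes the dependence on $p$ from polynomial to logarithmic. The next result shows that, in the smooth case, having to learn the loadings and $f$ does not move the threshold.

**Theorem 4.3.** *In the smooth case, suppose that $m/m_*\to\infty$. Then $\delta_n^2=\beta_n/m+\beta_n/n\to0$. If $\lambda\to0$ and $\lambda/(\delta_n^2+n^{-1/2})\to\infty$, then Stages (I)–(III), run on the same sample, satisfy*

$$E\big[\{\hat f(\hat z^\circ)-f(z^\circ)\}^2\mid\text{training data, loadings}\big]\xrightarrow{P}0.$$

For $m=Nn$, any $\lambda\to0$ with $\lambda\gg(\log p_x/n)^{1/2}$ qualifies. Finally, we allow an arbitrary screening statistic and place no upper limit on $p$.

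**Theorem 4.4.** *Assume Condition 1, $m\to\infty$ and $m<p$. Let $\nu$ be supported on a compact convex set, on which it has a Lebesgue density bounded away from zero and infinity. Score each feature by the same measurable function of its column and of $(y_1,\dots,y_n)$. Retain the $m$ informative features with the highest scores, breaking ties at random. There is $c>0$, depending only on $\nu$, such that with probability tending to one*

$$\lambda_{\min}(A^TA)\ge\frac{cm}{n\{1+\log(p/m)\}}.$$

*If the right side diverges, then $\mathcal E_n\xrightarrow{P}0$.*

The diamond of Section 3 with $p=n^5$ shows that this order, including the logarithm, cannot be improved.

## 5. Discussion

Under Conditions 1–4, and for an outcome that does not depend on the single index alone, these results settle when the SILFM budget $m=Nn$ is adequate. At a smooth maximum it always is, even though sure screening fails. At a vertex it is adequate exactly when $p=o(n^{1+d/2})$.

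Our proofs use independent Gaussian measurement errors, and the spatially correlated errors found in imaging would need a separate analysis. Theorem 4.3 covers the smooth case above the threshold. At a vertex, or when $m\asymp m_*$, Theorem 4.2 describes the best predictor based on the retained features, and we do not claim that Stages (II) and (III) attain its risk.

## Supplementary Material

We use three standard facts. Let $\mathbf e,\mathbf e'$ be independent $N(0,I_n)$ vectors, let $\mathbf e_s=s\mathbf e+(1-s^2)^{1/2}\mathbf e'$, and let $g,\tilde g$ be Lipschitz.

- **(G1)** Gaussian concentration: $\log E\exp[s\{g(\mathbf e)-Eg(\mathbf e)\}]\le s^2\operatorname{Lip}(g)^2/2$.
- **(G2)** The covariance identity: $\operatorname{Cov}\{g(\mathbf e),\tilde g(\mathbf e)\}=\int_0^1E\{\nabla g(\mathbf e_s)^T\nabla\tilde g(\mathbf e)\}\,ds$.
- **(G3)** If $Q$ has density $e^{-\Psi}$ with $\nabla^2\Psi\succeq I/2$, then $\operatorname{Var}_Q(g)\le2\operatorname{Lip}(g)^2$ (Brascamp and Lieb, 1976).

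Positive constants $c,C$ may change from line to line, and $n$ is taken large. Let $Z$ have rows $z_i^T$, and let $\mathbf y=(y_1,\dots,y_n)$.

### S1. Reductions

Sample HSIC is a V-statistic with a bounded kernel, so its bias and its bounded differences are $O(1/n)$. By McDiarmid's inequality and $\log p_x=o(n)$, all scores are uniformly within $o_P(1)$ of their population values.

Fix a neighborhood of $\pm a_*$. Uninformative features, and features with loadings outside this neighborhood, have population HSIC at most $h(a_*)-c$. A positive fraction of the informative features, hence more than $m$ of them, exceed $h(a_*)-c/2$. So with probability tending to one all retained features are informative and have loadings in the neighborhood. This proves the first assertion of Theorem 4.1.

Choose $\mathcal U=\{|u|\le r_0\}\times[0,r_0]^{k_2}$ so small that on $\mathcal U$

$$-\partial_u^2(h\circ F)\succeq H/2,\quad -\partial_{v_i}(h\circ F)\ge g_i/2,\quad \sigma\circ F\ge\sigma_*/2,\quad a_*^TF>0.$$

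We may discard all features whose loadings lie outside $\pm F(\mathcal U)$ and condition on which features remain. Their number $p'$ satisfies $p'/p\xrightarrow{P}c>0$. Since $T$ is even, we may also orient them. In Sections S1–S5, $\nu$ denotes the normalized restriction of the loading law to $F(\mathcal U)$.

The entries of $\nabla T$ and the absolute row sums of $\nabla^2T$ are $O(1/n)$. Hence

$$|T|\le C,\qquad|\nabla T|\le Cn^{-1/2},\qquad\|\nabla^2T\|\le C/n.\tag{3}$$

For $\mu\in\mathbb R^n$ put

$$\Gamma(\mu,\mathbf e)=n\int_0^1E_{\mathbf e'}\{\nabla T(\mu+\mathbf e_s)\}^T\,\nabla T(\mu+\mathbf e)\,ds.$$

By (3), $\Gamma$ is bounded and $Cn^{-1/2}$-Lipschitz in each argument. For each fixed $a$,

$$E_{\mathbf e}T(Za+\mathbf e)\xrightarrow{P}h(a),\qquad E_{\mathbf e}\Gamma(Za,\mathbf e)\xrightarrow{P}\sigma^2(a).\tag{4}$$

The first limit is the law of large numbers for V-statistics. For the second, note that $n\partial_iT/2=n^{-1}\sum_{i'}K'(x_i-x_{i'})\tilde L_{ii'}$ differs from $\partial_1\eta_a(x_i,y_i)$ by $o(1)$ in $L^2$. Therefore $\Gamma$ converges in $L^1$ to $4\int_0^1E\{\partial_1\eta_a(x_s,y)\partial_1\eta_a(x,y)\}ds$, where $x_s$ and $x$ share the same $z$ and have errors with correlation $s$. This integral equals $\sigma^2(a)$ by (G2) in dimension one.

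Since $h(0)=0<h(a_*)$, the analytic function $T$ is nonconstant with probability tending to one, and its level sets are then null. Given $(Z,\mathbf y)$, the pairs $(a_j,\mathbf e_j)$ are independent and identically distributed. Let $t$ be the $(m+1)$th largest score, and put

$$\pi(\mu)=P_{\mathbf e}\{T(\mu+\mathbf e)>t\},\qquad q=\int\pi(Za)\,\nu(da).$$

By the standard properties of order statistics, $q\sim\mathrm{Beta}(m+1,p'-m)$. Also, given $t$, the retained pairs in random order are independent draws from the law of $(a,\mathbf e)$ conditioned on $T(Za+\mathbf e)>t$. Their loadings have law $\nu_t(da)=\pi(Za)\nu(da)/q$.

It suffices to prove each $o_P$ or $O_P$ statement along a further subsequence of an arbitrary subsequence. We may therefore condition on $(Z,\mathbf y,p',t)$ and treat these as deterministic sequences such that:

- $Z^TZ/n\to I_d$, $n^{-1}\sum_i|z_i|^3\le C$ and $q\asymp m/p$;
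- the limits (4) hold at rational $a$, and hence, by equicontinuity, uniformly on a ball $\mathcal B$ containing $F(\mathcal U)$;
- either $\ell\to\infty$ (Case A) or $\ell$ is bounded above (Case B).

### S2. The Tilted Statistic

For $0<\beta\le2\beta_n$ let $\Lambda(\mu)=\log Ee^{\beta T(\mu+\mathbf e)}$. Let $Q=Q_{\mu,\beta}$ be the law of $\mathbf e$ with density $e^{\beta T(\mu+\mathbf e)-\Lambda(\mu)}$ relative to $N(0,I_n)$. Define

$$h_\beta(a)=\Lambda(Za)/\beta,\qquad\theta_\beta(a)=E_{Q_{Za,\beta}}T.$$

Two consequences of (3) and $\beta=o(n)$ are used repeatedly. First, (G3) applies to $Q$. Second, the relative density of $Q$ is at most $e^{o(n)}$, so events that are exponentially unlikely in $n$ under the Gaussian law remain so under $Q$.

**Lemma 1.** *Uniformly in $0<\beta\le2\beta_n$:*

*(a) $h_\beta\to h$ in $C^2(\mathcal B)$;*

*(b) $|\nabla(\theta_\beta-h_\beta)|\le C\beta/n$;*

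*(c) $|\nabla\Lambda|\le C\beta/\sqrt n$ and $\|\nabla^2\Lambda\|\le C\beta/n$ on $\mathbb R^n$.*

*Proof.* The functions $h$ and $a\mapsto T(Za+\mathbf e)$ are bounded in $C^3(\mathcal B)$, uniformly in $\mathbf e$ and $n$. By the Arzelà–Ascoli theorem, they are within any given $\epsilon$ in $C^2(\mathcal B)$ whenever they are close enough on a suitable finite set. By (4) and (G1), this fails with exponentially small probability, also under $Q$. Now

$$h_\beta=\beta^{-1}\int_0^\beta\theta_s\,ds,\qquad\nabla h_\beta=E_Q\nabla_aT,\qquad\nabla^2h_\beta=E_Q\nabla_a^2T+\beta\operatorname{Cov}_Q(\nabla_aT),$$

and $\nabla\theta_\beta=\nabla h_\beta+\beta\operatorname{Cov}_Q(T,\nabla_aT)$. Both $T$ and $\nabla_aT=Z^T\nabla T$ are $Cn^{-1/2}$-Lipschitz in $\mathbf e$, so the covariances are $O(1/n)$ by (G3). This proves (a) and (b). Part (c) follows from (3), (G3) and the formulas $\nabla\Lambda=\beta E_Q\nabla T$ and $\nabla^2\Lambda=\beta E_Q\nabla^2T+\beta^2\operatorname{Cov}_Q(\nabla T)$. ∎

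The next lemma is a tail formula of the type of Bahadur and Rao (1960). The use of (G2) in Stein's method comes from Chatterjee (2009) and Nourdin and Peccati (2009). Stein identities under exponential tilting are also used by Liu, Liu and Lu (2026). Let $\phi$ be the standard normal density.

**Lemma 2.** *Let $\mu=Za+\mathbf b$, with $a\in F(\mathcal U)$ and $|\mathbf b|^2\le\log n$. Uniformly in such $\mu$ and in $0<\beta\le2\beta_n$, we have $n\operatorname{Var}_Q(T)=\sigma^2(a)+o(1)$. In Case A, uniformly also in $\beta\in[\beta_n/2,2\beta_n]$ and $s\in\mathbb R$,*

$$P\{T(\mu+\mathbf e)>s\}=\frac{\sqrt n}{\beta\sigma(a)}\,e^{\Lambda(\mu)-\beta s}\{\phi(w)+o(1)\},\qquad w=\frac{\sqrt n\,(s-E_QT)}{\sigma(a)}.\tag{5}$$

*Proof.* Write $\sigma=\sigma(a)$ and $W=\sqrt n(T-E_QT)/\sigma$. For Lipschitz $\psi$, applying (G2) to $T$ and $e^{\beta T}\psi(W)$ gives

$$E_Q\{(T-ET-\beta\Gamma/n)\psi(W)\}=(\sigma\sqrt n)^{-1}E_Q\{\Gamma\psi'(W)\}.$$

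The choice $\psi=1$ shows that $T-ET-\beta\Gamma/n$ has mean zero under $Q$. Thus

$$E_Q\{(W-R)\psi(W)\}=E_Q\{\sigma^{-2}\Gamma\,\psi'(W)\},\qquad R=\frac{\beta(\Gamma-E_Q\Gamma)}{\sigma\sqrt n}.\tag{6}$$

By (G3), $E_QW^2\le C$ and $E_QR^2\le C\beta^2/n^2\to0$. By (4), (G1) and the Lipschitz bound on $\Gamma$, for each $\epsilon>0$ the event $|\sigma^{-2}\Gamma-1|>\epsilon$ has exponentially small $Q$-probability.

Taking $\psi(x)=x$ in (6) gives $E_QW^2\to1$, which is the first claim. For every bounded Lipschitz $\psi$, (6) gives $E_Q\{\psi'(W)-W\psi(W)\}\to0$. By Stein's characterization, $W$ converges in law to $N(0,1)$ along every sequence of admissible parameters, and hence uniformly in Kolmogorov distance.

For (5), put $r=\beta\sigma/\sqrt n$, so that $r\to\infty$ and $r\le\sqrt n$. Take $\psi(x)=\{1-e^{-r(x-w)}\}_+$. Undoing the tilt gives

$$P(T>s)=e^{\Lambda(\mu)-\beta s}\,r^{-1}E_Q\psi'(W).$$

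Since $0\le\psi'\le\sqrt n$, the right side of (6) is $\{1+o(1)\}E_Q\psi'(W)+o(1)$. For the left side, $\psi$ differs from $1_{\{x>w\}}$ by $e^{-r(x-w)}1_{\{x>w\}}$. The Kolmogorov convergence and the bounds on $E_QW^2$ and $E_QR^2$ therefore show that the left side is $\int_w^\infty x\phi(x)dx+o(1)=\phi(w)+o(1)$, uniformly in $w$. ∎

### S3. Proof of Theorem 4.1

We need the following form of Laplace's method.

**Lemma 3.** *Let $\tilde h_n\to h$ in $C^2(\mathcal B)$ and $\beta\to\infty$, and let $G(da)\propto e^{\beta\tilde h_n(a)}\nu(da)$. Then $\tilde h_n$ has a unique maximizer $a^\dagger=F(u_n,0)$ on $F(\mathcal U)$, with $u_n\to0$, and*

$$\tilde h_n(a^\dagger)-\tilde h_n\{F(u,v)\}\asymp|u-u_n|^2+|v|,\qquad\int e^{\beta\tilde h_n}d\nu\asymp\beta^{-\kappa}e^{\beta\tilde h_n(a^\dagger)}.\tag{7}$$

*Under $G$, the vector $(\tilde u,\tilde v)=(\sqrt\beta(u-u_n),\beta v)$ converges, in law and with all moments, to the density proportional to $\exp(-\tilde u^TH\tilde u/2-\sum_ig_i\tilde v_i)$. Up to an error tending to zero in every $L^r(G)$, $r<\infty$, the vector $\beta^{\gamma/2}(a-a^\dagger)$ equals $J\tilde u$ in the smooth case and $J\tilde v$ in the vertex case.*

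*Proof.* On $\mathcal U$, the function $\tilde h_n\circ F$ is uniformly strongly concave in $u$, and its derivatives in $v$ are at most $-c$. This gives the unique maximizer. Moving from $(u_n,0)$ to $(u,0)$ and then to $(u,v)$ gives the first part of (7).

After rescaling, $\beta$ times that difference tends pointwise to $\tilde u^TH\tilde u/2+\sum_ig_i\tilde v_i$ and is at least $c(|\tilde u|^2+|\tilde v|)$. The Jacobian of the rescaling is $\beta^{-\kappa}$. Dominated convergence gives the second part of (7) and the limit law. A Taylor expansion of $F$ gives the last claim. ∎

By Lemma 1(a) we may take $\tilde h_n=h_\beta$. We write $G_\beta$ and $a_\beta$ for the resulting measure and maximizer.

**Case A.** For $\beta\in[\beta_n/2,2\beta_n]$ put $t_\beta=\int\theta_\beta\,dG_\beta$, which is continuous in $\beta$. By Lemmas 1(b) and 3, and because $\sqrt n\ll\beta\ll n$,

$$\int|\theta_\beta(a)-\theta_\beta(a_\beta)|\,G_\beta(da)\le C(\beta^{-1}+\beta^{1/2}/n)=o(n^{-1/2}).$$

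So in (5), with $s=t_\beta$ and $\mu=Za$, we have $w\to0$ and $\sigma(a)\to\sigma_*$ in $G_\beta$-probability. Consequently

$$P\{T(Za+\mathbf e)>t_\beta\}=\frac{\sqrt n\,\phi(0)}{\beta\sigma_*}\,e^{\beta h_\beta(a)-\beta t_\beta}\,\chi_n(a),\tag{8}$$

where $\chi_n$ is uniformly bounded and tends to 1 in $G_\beta$-probability. The first claim of Lemma 2 gives

$$\beta\{\theta_\beta(a)-h_\beta(a)\}=\int_0^\beta s\operatorname{Var}_{Q_{Za,s}}(T)\,ds=\{\sigma^2(a)+o(1)\}\frac{\beta^2}{2n}.$$

Integrating against $G_\beta$ yields $\beta\{t_\beta-h_\beta(a_\beta)\}=\{\sigma_*^2+o(1)\}\beta^2/(2n)+O(1)$.

Let $q_\beta$ be the $\nu$-integral of (8). By (7),

$$-\log(q_\beta n^{\kappa/2})=\{\sigma_*^2+o(1)\}\frac{\beta^2}{2n}+(\kappa+1)\log\frac{\beta}{\sqrt n}+O(1)=\{1+o(1)\}\Big(\frac{\beta}{\beta_n}\Big)^2\ell.$$

On the other hand, $-\log(qn^{\kappa/2})=\ell+O(1)$. Tail probabilities are monotone in the cutoff, so $t_{(1-\epsilon)\beta_n}<t<t_{(1+\epsilon)\beta_n}$ eventually, for each small $\epsilon>0$. By continuity, $t=t_\beta$ for some $\beta=\{1+o(1)\}\beta_n$. Fix this $\beta$.

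By (8), $d\nu_t/dG_\beta$ is bounded and tends to 1 in $G_\beta$-probability. Hence under $\nu_t$ the vector $\beta^{\gamma/2}(a-a_\beta)$ converges to $J\xi$, in law and with all moments. The retained loadings are $m\to\infty$ independent draws from $\nu_t$, so Chebyshev's inequality gives both limits in Theorem 4.1.

**Case B.** Take $\beta=\beta_n$, so that $\beta\le C\sqrt n$ and $q\asymp\beta^{-\kappa}$. By (G1), $h_\beta(a)\le ET(Za+\mathbf e)+C\beta/n$. Chebyshev's inequality then gives $P\{T(Za+\mathbf e)>h_\beta(a)-C_1/\beta\}\ge1/2$ for some constant $C_1$.

By (7), for each fixed $C_2$ the set $\{h_\beta\ge h_\beta(a_\beta)-C_2/\beta\}$ has $\nu$-measure at least $c(C_2/\beta)^\kappa$, with $c$ independent of $C_2$. This exceeds $2q$ when $C_2$ is large. Hence $t\ge h_\beta(a_\beta)-(C_1+C_2)/\beta$, and (7) gives

$$e^{-\beta t}\int e^{\beta h_\beta}d\nu\le Cq.\tag{9}$$

Together with Markov's inequality $\pi(\mu)\le e^{\Lambda(\mu)-\beta t}$, this shows that $d\nu_t/dG_\beta\le C$.

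Along a further subsequence, $(\tilde u,\tilde v)$ therefore converges under $\nu_t$, with all moments, to a law that has a density. The covariance of this law is positive definite. Thus $\beta^\gamma S/m\xrightarrow{P}\Omega'$ for a matrix $\Omega'$ with the same range as $J$.

**Eigenvalues.** Put $\Omega'=\Omega$ in Case A. Since $A^TA=m\bar a\bar a^T+S$, its second largest eigenvalue is at most $\|S\|=O_P(m/\beta^\gamma)$. Also

$$\beta^\gamma A^TA/m\succeq\bar a\bar a^T+\beta^\gamma S/m\xrightarrow{P}a_*a_*^T+\Omega',$$

and the limit is positive definite by Condition 4. ∎

### S4. Proof of Theorem 4.2

**Lemma 4.** *Consider deterministic loadings with $m\to\infty$.*

*(a) If $\lambda_{\min}(A^TA)\to\infty$, then $\mathcal E_n\to0$.*

*(b) If $\bar a\to a_*$ and $S\to M$, then $\mathcal E_n\to\mathcal R(M)$.*

*(c) If $f(z)$ is not almost surely a function of $a_*^Tz$, then $\mathcal R(M)>0$ for every $M$.*

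*Proof.* The square root of each risk is 1-Lipschitz in $f\in L^2(P_z)$. In (a) and (b) we may therefore take $f$ bounded and Lipschitz. For (a), apply $f$ to the least squares estimate of $z$, whose error is $N\{0,(A^TA)^{-1}\}$.

For (b), sufficiency shows that the risk depends on $A$ only through $A^TA$. We may thus replace the features by

$$(\bar a^Tz+m^{-1/2}\zeta_0,\ S^{1/2}z+\zeta),\tag{10}$$

where $\zeta_0$ is a further independent standard normal. Let $\mathcal K_n$ be the $L^1$ contraction that sends a density for $z$ to the density of (10). Let $\mathcal K$ be its analogue for $(a_*^Tz,M^{1/2}z+\zeta)$.

For continuous, compactly supported $g\ge0$, using $\bar a^Tz$ as one integration variable shows that $\mathcal K_ng\to\mathcal Kg$ pointwise. Scheffé's lemma gives convergence in $L^1$, which extends to all $g\in L^1$ by approximation. If $\rho$ is the density of $z$, then

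$$\mathcal E_n=Ef(z)^2-\int\frac{\{\mathcal K_n(f\rho)\}^2}{\mathcal K_n\rho}.$$

The map $(s_1,s_2)\mapsto s_1^2/s_2$ is Lipschitz on the cone $|s_1|\le\|f\|_\infty s_2$, which proves (b).

For (c), condition on $a_*^Tz$. The remaining observation has a strictly positive likelihood, so the posterior law of $z$ has the same null sets as its conditional law. Zero posterior variance would make $f(z)$ a function of $a_*^Tz$. ∎

Part (ii) of the theorem follows from Theorem 4.1 and Lemma 4.

For part (i), if $m/\beta_n^\gamma\to\infty$, then Lemma 4(a) gives $\mathcal E_n\xrightarrow{P}0$. If instead $m/\beta_n^\gamma$ is bounded along a subsequence, then $S\preceq CI_d$ there with probability at least $1/2$. The risk from (10) is nonincreasing in $S$. On this event we therefore have $\mathcal E_n\ge\mathcal R(CI_d)-o_P(1)$, and $\mathcal R(CI_d)>0$.

It remains to compare $m/\beta_n^\gamma$ with $m/m_*$. Let $\omega(x)=e^{x/\kappa}$ for $x\le0$ and $\omega(x)=(1+x)^{1/2}$ for $x>0$. Then $\beta_n\asymp\bar\beta(m):=\sqrt n\,\omega(\ell)$. The function $\bar\beta$ is nonincreasing, and it changes by a bounded factor when $m$ does. Substitution gives $\bar\beta(m_*)^\gamma\asymp m_*$. Hence

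$$m/\beta_n^\gamma\to\infty\iff m/m_*\to\infty,\tag{11}$$

which proves (i).

For (iii), the level sets of $h$ are $\nu$-null by the choice of $\mathcal U$. The argument of Case B applies with both $T(Za+\mathbf e)$ and $h_\beta(a)$ replaced by $h(a)$, and with $\beta=(p/m)^{1/\kappa}$. The bound $\beta\le C\sqrt n$ served only to control the noise in the score and is no longer needed. Since $m/\beta^\gamma=\{m/p^{\gamma/(\kappa+\gamma)}\}^{1+\gamma/\kappa}$, Lemma 4 finishes the proof as before. ∎

### S5. Proof of Theorem 4.3

By (11), $\delta_n\to0$. Let $\beta\asymp\beta_n$ be the value fixed in Section S3.

**The retained errors.** For all $a\in F(\mathcal U)$ and $\mathbf b\in\mathbb R^n$,

$$\frac{\pi(Za+\mathbf b)}{q}\le Ce^{|\mathbf b|^2}\frac{e^{\Lambda(Za+\mathbf b)}}{\int e^{\beta h_\beta}d\nu}.\tag{12}$$

In Case B this follows from Markov's inequality and (9). In Case A, (8) gives $q\asymp(\sqrt n/\beta)e^{-\beta t}\int e^{\beta h_\beta}d\nu$. We then use (5) when $|\mathbf b|^2\le\log n$. Otherwise we use Markov's inequality and $\beta/\sqrt n\le e^{|\mathbf b|^2}$.

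Put $\tilde{\mathbf e}_j=\mathbf e_j-\nabla\Lambda(Za_j)$. For a retained feature, a Gaussian change of mean, (12) and Lemma 1(c) give

$$Ee^{\mathbf b^T\tilde{\mathbf e}_j}=q^{-1}\int e^{|\mathbf b|^2/2-\mathbf b^T\nabla\Lambda(Za)}\,\pi(Za+\mathbf b)\,\nu(da)\le Ce^{2|\mathbf b|^2}.$$

Let $\tilde E$ be the matrix with these $m$ independent columns. For unit vectors $w_1,w_2$ we obtain $P(w_1^T\tilde Ew_2>s)\le C^me^{-s^2/8}$. A union bound over $1/4$-nets of the two spheres, containing at most $9^{n+m}$ pairs, gives $\|\tilde E\|=O_P(\sqrt{n+m})$.

**The selection bias.** Most of the bias can be absorbed into the factors. Define

$$\tilde Z=Z+\nabla\Lambda(Za_\beta)\,a_\beta^T/|a_\beta|^2,\qquad\mathbf r_j=\nabla\Lambda(Za_j)-(\tilde Z-Z)a_j.$$

Lemma 1(c) gives $\|\tilde Z-Z\|\le C\beta/\sqrt n$ and $|\mathbf r_j|\le C(\beta/\sqrt n)|a_j-a_\beta|$. Since $d\nu_t/dG_\beta\le C$, Lemma 3 gives $\sum_j|\mathbf r_j|^2=O_P(m\beta/n)=o_P(m)$. Hence

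$$X=\tilde ZA^T+\Delta,\qquad\|\Delta\|=O_P(\sqrt{n+m})=O_P\{\delta_n(nm/\beta)^{1/2}\}.$$

These bounds also hold unconditionally, and from here on we do not condition.

**Stage (II).** By Theorem 4.1 and Weyl's inequality, the $d$th singular value of $X$ is at least of order $(nm/\beta)^{1/2}$ in probability. So $\|B\|=O_P\{(\beta/m)^{1/2}\}=O_P(\delta_n)$, and

$$U^T=n^{-1/2}BX^T=BA\,(n^{-1/2}\tilde Z)^T+O_P(\delta_n).$$

We have $U^TU=I_d$ and, by Condition 1, $\tilde Z^T\tilde Z/n=I_d+O_P(\delta_n)$. The polar decomposition thus gives $BA=O_n+O_P(\delta_n)$ for an orthogonal matrix $O_n$. The Gaussian kernel is rotation invariant, so we may take $O_n=I_d$. Since $B$ has only $d$ rows, these operator norm bounds imply

$$n^{-1}\sum_i|\hat z_i-z_i|^2=O_P(\delta_n^2),\qquad E^\circ|\hat z^\circ-z^\circ|^2=O_P(\delta_n^2),\tag{13}$$

where $E^\circ$ averages over the new subject.

**Stage (III).** Comparison with $g=0$ gives $\|\hat f\|_{\mathcal H}=O_P(\lambda^{-1/2})$. Each $g\in\mathcal H$ is $C\|g\|_{\mathcal H}$-Lipschitz. On a ball of radius $C\lambda^{-1/2}$, (13) therefore shows that replacing $\hat z$ by $z$ changes the root mean squared training and test errors by $O_P(\delta_n\lambda^{-1/2})=o_P(1)$, uniformly.

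With the true $z_i$, the training and test errors differ uniformly on this ball by $o_P(1)+O_P(n^{-1/2}/\lambda)=o_P(1)$. To see this, expand the square and apply Chebyshev's inequality to the Hilbert space averages of $y_ik_{z_i}$ and $k_{z_i}\otimes k_{z_i}$, where $k_z$ is the feature map of $\mathcal H$.

For every fixed $g\in\mathcal H$, the test error of $\hat f$ is thus at most $E\{y-g(z)\}^2+\lambda\|g\|_{\mathcal H}^2+o_P(1)$. The theorem follows because $\mathcal H$ is dense in $L^2(P_z)$. ∎

### S6. Proof of Theorem 4.4

Break ties with independent uniform variables. Condition on $(Z,\mathbf y)$, on the $(m+1)$th highest score and on its tie-breaker. Let $\pi(\mu)>0$ be the probability that the column $\mu+\mathbf e$ beats this cutoff. As in Section S1, the retained loadings are independent with law $\nu_t(da)=\pi(Za)\nu(da)/q$. With probability tending to one, $q\ge m/(2p)$ and $\|Z\|\le2\sqrt n$.

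Differentiating the Gaussian density shows that $\mathbf b=\nabla\log\pi(\mu)$ equals $E(\mathbf e\mid\text{selection})$. By Jensen's inequality,

$$e^{|\mathbf b|^2}\le E(e^{\mathbf b^T\mathbf e}\mid\text{selection})\le e^{|\mathbf b|^2/2}/\pi(\mu).$$

Hence $|\nabla\log\pi|^2\le-2\log\pi$, and the map $a\mapsto\{2-2\log\pi(Za)\}^{1/2}$ is $2\sqrt n$-Lipschitz.

Put $\ell'=1+\log(p/m)$, $r=(n\ell')^{-1/2}$ and $\mathcal D=\{a\in\operatorname{supp}\nu:\pi(Za)\ge q/4\}$. Then $\nu_t(\mathcal D^c)\le1/4$. On $\mathcal D$ the Lipschitz map above is at most $C\sqrt{\ell'}$. So $\pi(Za)$ varies by at most a constant factor on any ball of radius $r$ centered in $\mathcal D$.

By convexity, such a ball has $\nu$-measure at least $cr^d$. Its intersection with a slab $\{|w^Ta|\le\epsilon r\}$, where $|w|=1$, has $\nu$-measure at most $C\epsilon r^d$. The slab therefore carries at most a fraction $C\epsilon$ of the ball's $\nu_t$-mass. The balls centered at a maximal $r$-separated subset of $\mathcal D$ cover $\mathcal D$ with bounded overlap. For a small fixed $\epsilon$, every such slab thus has $\nu_t$-mass at most $1/4+C\epsilon\le1/3$.

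Slabs form a Vapnik–Chervonenkis class. With probability tending to one, every one of these slabs therefore excludes at least $m/2$ retained loadings. This gives $\lambda_{\min}(A^TA)\ge m\epsilon^2r^2/2$. The last claim follows from Lemma 4(a). ∎

### S7. Verification of the Examples

Let primes denote an independent copy, and put $K_2(s)=EK(s+\sqrt2\,\zeta_0)$. Then $h(a)=E[K_2\{a^T(z-z')\}\bar L(y,y')]$. Since $\bar L$ is centered, Taylor's theorem gives, as $\epsilon\to0$,

$$\epsilon^{-2}h(\epsilon a)\to-K_2''(0)\,a^TM_0a\quad\text{in }C^2\text{ on compact sets},\qquad M_0=E\{zz'^T\bar L(y,y')\}.$$

Here $K_2''(0)<0$. The symmetry $z_2\mapsto-z_2$ makes every entry of $M_0$ vanish except the first diagonal one, which is $\|E\{z_1L(y,\cdot)\}\|^2$. This is positive, because $E(z_1y)=1$ and the Gaussian kernel embeds finite signed measures injectively. The limit is thus a positive multiple of $a_1^2$.

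Use the chart $F(u,v)=\epsilon(1-v)(\cos u,\sin u)^T$ for the disc and $F(v)=\epsilon(1-v_1-v_2,\ v_1-v_2)^T$ for the diamond. The limit function has nondegenerate maxima at $\pm(1,0)^T$ and no others. Uniqueness and nondegeneracy persist under small $C^2$ perturbations, and symmetry fixes $a_*=(\epsilon,0)^T$. So Condition 4 holds for small $\epsilon$, with $(\kappa,\gamma)=(3/2,1)$ for the disc and $(2,2)$ for the diamond.

Given $z_1$ and $M^{1/2}z+\zeta$, the variable $z_2$ is normal with variance $s=1/(1+M_{22})$, and its conditional mean has second moment $1-s$. Hence $\mathcal R(M)=4s(1-s)+2s^2$, which is (2). ∎
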